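# How the number of dimensions limits extrapolation with angular-radial models for multivariate extremes

Claude

*Autonomous unpublished manuscript*

## Abstract

Angular-radial models for multivariate extremes, such as the semi-parametric angular-radial (SPAR) model, extrapolate along rays and leave the angular density non-parametric. We ask how small a probability $p$ they can estimate, with vanishing relative error, from $n$ independent observations in $d$ dimensions, when the conditional radial distributions are known. Consider gamma radial distributions of shape $d$, and events whose probability decays exponentially under scaling, such as marginal exceedances on Laplace margins. We show that the limit is
$$\log(1/p)\approx(d-1)\big(n^{1/(d-1)}-1\big),$$
whatever the limit set. No estimator passes this limit, and averaging over the observed angles attains it. Once $d$ is of order $(\log n)^2$, only probabilities with $np\to\infty$ can be estimated, and these can be estimated by counting. For such events, the impossibility result also holds for every log-concave density. Up to a logarithmic factor in the dimension required, the same collapse occurs for Gaussian and logistic copulas on Laplace margins, for joint exceedances of a few variables with polynomially small probability. For well-conditioned Gaussian copulas and most linear responses, no choice of continuous margins or origin prevents it. In contrast, censoring the centre of each margin removes the obstruction for log-Lipschitz densities when few variables are extreme together.

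## 1 Introduction

### 1.1 Motivation

The designer of a sea defence or a group of offshore structures may have records of a few thousand storms, and need the probability of a failure much rarer than any of them. The environment consists of winds, waves, currents and water levels, often at many locations. It is attractive to fit one model to all of these variables, and then use it for any response of interest.

The SPAR model of Mackay and Jonathan (2023) offers a way to do this. The observations are written in polar coordinates, the angular density is estimated non-parametrically, and a univariate tail model is fitted to the radius at each angle. The framework covers all orthants, and both asymptotically dependent (AD) and asymptotically independent (AI) variables. Its authors showed that Laplace margins suit many common copulas, and proposed a gamma radial tail with shape $d$ on these margins. The same decomposition underlies the geometric approach of Wadsworth and Campbell (2024) and Papastathopoulos et al. (2023), which builds on the theory of limit sets (Nolde and Wadsworth, 2022). Applications have moved beyond two variables, to five-dimensional metocean data (Mackay et al., 2024), rainfall (Campbell et al., 2026) and flooding (Grolmusova et al., 2026).

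This raises the question of how far such models can extrapolate. A radial model carries an observation outwards along its ray, so a failure can be predicted only if its direction is represented in the sample. In two dimensions this is a mild requirement. In many dimensions, the direction can be almost as rare as the failure itself. For example, if $\mathbf X$ has $d$ independent Laplace components, then $\|\mathbf X\|_1\approx d$, and so the angle nearly determines $X_1$.

Existing guarantees for extreme failure probabilities concern a fixed dimension. Drees and de Haan (2015) control relative errors under multivariate regular variation, and de Valk (2016) obtains consistency on the logarithmic scale under a large deviation principle. The closest work to ours concerns directional simulation, where rays are sampled from a known distribution, usually Gaussian (Deák, 1980; Bjerager, 1988). Its poor performance in high dimensions has been observed (e.g. Owen et al., 2019), and the effect of a concentrated Gaussian radius on reliability calculations is discussed by Katafygiotis and Zuev (2008). As far as we are aware, the range of probabilities that an angular-radial model can estimate has not been determined as a function of $n$ and $d$. That is the aim of this work.

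### 1.2 Definition of the extrapolation problem

Let $\mathbf X\in\mathbb R^d\setminus\{\mathbf 0\}$ have distribution $P$, with $d\ge2$. Define $R=\|\mathbf X\|_1$ and $\mathbf W=\mathbf X/R$. Conditioning on $\mathbf W$ means conditioning on the ray through $\mathbf X$, so nothing below depends on the choice of norm or gauge function. A Borel *failure set* $A$ has probability $p=\Pr(\mathbf X\in A)>0$, and we write $t=\log(1/p)$.

The best that radial modelling can achieve is exact knowledge of the distribution of $R$ given $\mathbf W$. We grant the statistician this knowledge, and also the angular density to within a factor of two. The true distribution is then one of
$$dP_h=h(\mathbf W)\,dP,\qquad h\text{ continuous},\quad \tfrac12\le h\le2,\quad E\,h(\mathbf W)=1. \tag{1}$$
All of these have the same radial thresholds and tail parameters. If $P$ satisfies the SPAR assumptions, then so does each $P_h$. Write $p_h=P_h(A)$.

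Limits are taken as $n\to\infty$, and $d$, $P$ and $A$ may all depend on $n$.

**Definition 1 (Estimable set).** The set $A$ is *estimable* if there are estimators $\hat p$, based on $n$ independent observations from $P_h$, such that $\hat p/p_h\to1$ in probability, uniformly over the functions $h$ in (1). The estimators may depend on $P$ and $A$.

When $np\to\infty$, the empirical frequency is such an estimator. A model extrapolates only if it does better than this.

### 1.3 Outline of the paper

Section 2 gives a necessary and sufficient condition for a set to be estimable. Section 3 contains the main result, Theorem 3.1, and the resulting limit on extrapolation. Section 4 treats strongly dependent Gaussian and logistic copulas. Section 5 considers whether a change of margins or origin can help, and conclusions are given in Section 6. Proofs are in Appendix A, and calculations for particular copulas are in Appendix B.

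## 2 The gain from radial extrapolation

Let $q(\mathbf w)=\Pr(\mathbf X\in A\mid\mathbf W=\mathbf w)$. This function is the same for all the distributions in (1). We write $\Pr_A$ and $E_A$ for probability and expectation under $P$, conditional on $\mathbf X\in A$.

**Definition 2 (Gain).** The *gain* and the *required sample size* are the random variables
$$G=-\log q(\mathbf W),\qquad L=q(\mathbf W)/p=e^{-G}/p .$$
Statements about $G$ and $L$, including the notation $O_P$, refer to $\Pr_A$.

The gain is large if failures typically occur on rays along which failure is unlikely. The second name is justified by the following result.

**Proposition 2.1.** *The set $A$ is estimable if and only if $L/n\to0$ in probability. In that case one can take $\hat p=n^{-1}\sum_{i=1}^nq(\mathbf W_i)$.*

The sufficiency part uses the truncation argument of Chatterjee and Diaconis (2018) for importance sampling; see also Beh et al. (2026). The necessity part applies to all estimators, including those based on kernels or neural networks. If $G=O_P(1)$, the proposition shows that $A$ is estimable only when $np\to\infty$.

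We call $A$ *radially increasing* if $\mathbf x\in A$ implies $c\mathbf x\in A$ for $c\ge1$. For such sets, the gain also determines how much of the failure probability the radial tail model covers. Suppose that the radial distributions are continuous, and let $\mu(\mathbf w)$ be the threshold with conditional exceedance probability $\zeta$. Conditioning on $\mathbf W$ gives
$$\Pr\nolimits_A(R>\mu(\mathbf W))=E_A\min(1,\zeta e^{G}). \tag{2}$$
So when $G=O_P(1)$ and $\zeta$ is small, most failures lie below the threshold.

**Definition 3 (Tail rate).** A radially increasing set $A$ has *tail rate* $\tau\ge0$, with constant $K\ge1$, if
$$\Pr(\mathbf X\in\lambda A)\le Ke^{\tau(1-\lambda)}p,\qquad 0<\lambda\le1. \tag{3}$$
The rate is *two-sided* if (3) holds for all $\lambda>0$.

**Example 1 (Tail rates).** On standard Laplace margins, let $A=\{x_j>u,\ j\in J\}$ with $u>0$, and put $\chi(u)=p/\Pr(X_1>u)$. Since $\Pr(\mathbf X\in\lambda A)\le\frac12e^{-\lambda u}$, the set has two-sided rate $\tau=u$, with $K=1/\chi(u)$. For a single variable, or AD variables with $\chi(u)$ bounded away from zero, $K$ is bounded and $\tau=t+O(1)$.

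For a bounded number of independent Laplace variables, $A=\{x_j>u_j,\ j\in J\}$ with $u_j>0$ has two-sided rate $\tau=\sum_Ju_j=t+O(1)$, with $K=1$.

Finally, let the density be log-concave, and let $A$ be convex and radially increasing. Then $\log\Pr(\mathbf X\in\lambda A)$ is concave in $\lambda$, because marginals of log-concave functions are log-concave (Prékopa, 1973). A supporting line at $\lambda=1$ gives a two-sided rate with $K=1$. ■

## 3 Effects of the number of dimensions

### 3.1 A sharp bound on the gain

For $m\ge1$, define
$$\Psi_m(\tau)=\tau-m\log\Big(1+\frac\tau m\Big),\qquad \omega_m(\tau)=1+\frac{\tau\sqrt m}{\tau+m}.$$
Note that $\Psi_m(\tau)\le\tau^2/(2m)$. We consider two alternative assumptions.

- **(R1)** For almost every $\mathbf w$, the density $f_{R|\mathbf W}(r|\mathbf w)$ is $r^m$ times a log-concave function of $r$.
- **(R2)** The vector $\mathbf X$ contains $m$ independent standard Laplace components, which are jointly independent of the components that determine membership of $A$.

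Assumption (R1) holds with $m=d-1$ for every log-concave density, about any origin. It also holds for gamma radial distributions with shape at least $m+1$. Assumption (R2) places no restriction on the copula of the variables of interest. It holds with $m$ proportional to $d$ for local events in a lattice process with Laplace margins and a fixed, finite range of dependence.

**Theorem 3.1 (Gain and dimension).** *Let $A$ have tail rate $\tau$ with constant $K$. For each $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$ and $K$, for which the following hold.*

*(i) Under (R1) or (R2),*
$$\Pr\nolimits_A\big(G\le\Psi_m(\tau)+C\omega_m(\tau)\big)\ge1-\varepsilon .$$

*(ii) Suppose that the rate is two-sided, and that $R$ given $\mathbf W=\mathbf w$ is gamma distributed, with shape $m+1$ and any scale $\sigma(\mathbf w)$. Then*
$$\Pr\nolimits_A\big(|G-\Psi_m(\tau)|\le C\omega_m(\tau)\big)\ge1-\varepsilon .$$

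The scale function $\sigma$ describes the boundary of the limit set (Mackay and Jonathan, 2023). Neither it nor the angular density appears in the result. The theorem also shows that, for a given tail rate, the gamma model is the most favourable case of (R1), up to the error term.

### 3.2 The extrapolation horizon

When $\tau=t+O(1)$, part (ii) gives $\log L=m\log(1+t/m)+O_P(\omega_m(t))$. The leading term equals $\log n$ when $t$ reaches the *horizon*
$$t_n=m\big(n^{1/m}-1\big). \tag{4}$$

**Corollary 3.2 (Extrapolation horizon).** *Assume (R1) or (R2), and let $A$ have tail rate $\tau=t+O(1)$ with $K$ bounded. Fix $\delta\in(0,1)$ and $c>0$.*

*(a) If $m$ is bounded, then $A$ is estimable only if $t=o(n^{1/m})$.*

*(b) If $m\to\infty$ and $m=o((\log n)^2)$, then $A$ is not estimable when $t\ge t_n+\delta(t_n-\log n)$.*

*(c) If $m\ge c(\log n)^2$, then $A$ is estimable if and only if $np\to\infty$.*

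*If the assumptions of Theorem 3.1(ii) also hold, then the condition in (a) is sufficient, and in (b) the set is estimable when $t\le t_n-\delta(t_n-\log n)$.*

Counting reaches $t\approx\log n$, so part (b) gives the exact leading constant in the improvement over counting. If $m\sim c\log n$, the smallest estimable probability is $n^{-c(e^{1/c}-1)+o(1)}$. If $m/\log n\to\infty$, then $t_n-\log n\sim(\log n)^2/(2m)$.

Table 1 evaluates (4). The values ignore the error term, so they are only indicative. They suggest that the limit is irrelevant in two or three dimensions, and begins to matter at about ten.

| $d$ | 3 | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|
| $e^{-t_n}$ | $10^{-86}$ | $10^{-15.6}$ | $10^{-7.0}$ | $10^{-5.1}$ | $10^{-4.4}$ | $10^{-4.2}$ |

*Table 1: Probability at the horizon, for $n=10^4$ and $m=d-1$.*

**Example 2 (Both dependence classes).** Independent Laplace variables have gamma radial distributions with shape $d$, and are AI. For an AD example, take the hexagon with vertices
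$$(1,1),\ (0,\tfrac12),\ (-\tfrac12,0),\ (-1,-1),\ (0,-\tfrac12),\ (\tfrac12,0).$$
Choose a pair of adjacent vertices $\mathbf v,\mathbf v'$ uniformly at random. Set $(X_1,X_2)=E_1\mathbf v+E_2\mathbf v'$, where $E_1,E_2$ are independent standard exponential variables. For $x>0$, the density of $X_1$ is
$$\tfrac16\big[e^{-x}+2(e^{-x}-e^{-2x})+2e^{-2x}\big]=\tfrac12e^{-x}.$$
By symmetry both margins are Laplace, and $\chi(u)=2/3$ for all $u>0$.

Now append $d-2$ independent Laplace variables. The joint density is exponential along each ray, so the radial distributions are again gamma with shape $d$. The set $\{x_1>u,\ x_2>u\}$ has horizon (4), with $m=d-1$, in both examples. ■

### 3.3 Estimated scales, known margins and smoothness

The positive part of Corollary 3.2 does not need the scale function to be known exactly.

**Proposition 3.3.** *Under the assumptions of Theorem 3.1(ii), let $K$ be bounded and let $A$ be estimable. Suppose that an estimator $\hat\sigma$ satisfies $(\tau+m)\sup_{\mathbf w}|\hat\sigma(\mathbf w)/\sigma(\mathbf w)-1|\to0$ in probability, uniformly over (1). Then the estimator in Proposition 2.1 remains consistent when $q$ is computed from $\hat\sigma$.*

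For the negative part, one might object that the distributions in (1) need not have Laplace margins or smooth angular densities. The next result shows that in high dimensions these restrictions do not remove the limit.

**Proposition 3.4.** *Let $P$ have independent standard Laplace components, and let $A=\{x_1>\tau/2,\ x_2>\tau/2\}$, where $8\le\tau\le d$. Fix a smooth function $e_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. There is an $a\ge0$ such that, with*
$$e(y)=\operatorname{sgn}(y)\,e_0(|y|-a),\qquad h(\mathbf w)=1+\tfrac12e(dw_1)\,e(dw_2),$$
*the distribution $P_h$ has exactly Laplace margins and $p_h\ge\frac{11}8p$. The total variation distance between samples of size $n$ from $P$ and $P_h$ is at most*
$$55\,n\Big(1+\frac{\tau}{d+2\sqrt d}\Big)^{-(d-1)} .$$

With $m=d-1$, this bound equals $n\exp\{-m\log(1+\tau/m)+O(\omega_m(\tau))\}$, so the horizon is unchanged. Since $dW_j$ is on the same scale as $X_j$, the perturbation varies no faster than the Laplace density itself.

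## 4 Effects of strong dependence

A Gaussian or logistic copula on Laplace margins need not satisfy (R1) or (R2). Moreover, when all the variables are strongly dependent, $\|\mathbf X\|_1$ is not concentrated, so the heuristic in Section 1.1 does not apply. Nevertheless, the angle can determine the radius, because scaling changes the scatter between the components. We make this precise for copulas that have a nearly log-concave density on some margins.

Call $A$ *outward increasing* if $\mathbf x\in A$ implies $(c_1x_1,\dots,c_dx_d)\in A$ whenever all $c_j\ge1$. Joint exceedance sets in any orthant have this property.

**Theorem 4.1.** *Let $\mathbf X$ have a positive continuous density $f$. Suppose that there are $C^1$ bijections $T_j:\mathbb R\to\mathbb R$, with $T_j'>0$, such that the density $g$ of $\mathbf Z=(T_1(X_1),\dots,T_d(X_d))$ satisfies*
$$g(\mathbf z)g(\mathbf z')\le K^2g\big(\tfrac12(\mathbf z+\mathbf z')\big)^2\qquad\text{for all }\mathbf z,\mathbf z'. \tag{5}$$
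*Let $A$ be outward increasing, with tail rate $\tau$ and constant $K$. Let $\kappa,\varepsilon\in(0,1)$ and $\Lambda\ge d$. Suppose that $\Pr_A(\mathbf X\notin D)\le\varepsilon$ for a Borel set $D$, at each point $\mathbf x$ of which:*

- **(S1)** *$s\mapsto\log f(e^{-s}\mathbf x)$ is Lipschitz on $[0,\infty)$, with constant $\Lambda-d$;*
- **(S2)** *at least $k$ indices $j$ satisfy $e^{-s}T_j'(e^{-s}x_j)\le e^{-\kappa s}T_j'(x_j)$ for all $s\ge0$.*

*There are constants $c,C>0$, depending only on $\kappa$, $K$ and $\varepsilon$, such that if $\tau+\log\Lambda\le ck$, then*
$$\Pr\nolimits_A\left(G\le C\Big(1+\frac{\tau^2}k+\tau\sqrt{\frac{\log\Lambda}k}\Big)\right)\ge1-3\varepsilon .$$

Condition (S2) says that moving inwards along a ray contracts at least $k$ coordinates on the log-concave scale. Condition (S1) is a mild regularity requirement, since $\Lambda$ enters only through its logarithm.

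**Corollary 4.2 (Gaussian and logistic copulas).** *Let $\mathbf X$ have standard Laplace margins. Suppose that $t=O(\log n)$, that $|J|$ is bounded, and that one of the following holds for a fixed $c>0$.*

*(a) The copula is Gaussian, and its correlation matrix has smallest eigenvalue $\lambda_0>0$. The set is $A=\{\pm x_j>u_j,\ j\in J\}$, with any signs and any $u_j>0$, and $d/\log(d/\lambda_0)\ge c(\log n)^2$.*

*(b) The copula is the symmetric logistic extreme value copula, with fixed parameter $\alpha>1$. The set is $A=\{x_j>u,\ j\in J\}$, with $u>0$, and $d/\log d\ge c(\log n)^2$.*

*Then $G=O_P(1)$, and $A$ is estimable if and only if $np\to\infty$.*

Part (a) includes, for example, the case where every correlation equals $0.99$. In part (b), all $d$ variables are asymptotically dependent.

## 5 Effects of the choice of margin and origin

### 5.1 Continuous margins

Mackay and Jonathan (2023) showed that different margins give different families of paths through the copula, and that this affects whether the SPAR assumptions hold. One might therefore hope that suitable margins would also restore extrapolation. However, every such path is monotone in each coordinate, and this alone is enough to produce the collapse for most linear responses.

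**Theorem 5.1.** *Let $\mathbf Z\sim N(\mathbf 0,\Sigma)$, where $\Sigma$ is a correlation matrix with eigenvalues in $[1/c,c]$ for a fixed $c\ge1$. Define the angle from $X_j=\psi_j(Z_j)-o_j$, where the $\psi_j$ are any continuous, strictly increasing functions and $\mathbf o$ is any origin. For a Euclidean unit vector $\boldsymbol\theta$ and a level $u\ge0$, consider the failure event*
$$A_{\boldsymbol\theta}=\{\langle\boldsymbol\theta,\Sigma^{-1/2}\mathbf Z\rangle>u\}.$$
*Suppose that $d\to\infty$ and $t=o(\sqrt d)$. Then $G\to0$ in probability, uniformly over $\boldsymbol\theta$ outside a set whose normalised surface measure tends to zero. For these $\boldsymbol\theta$, the event $A_{\boldsymbol\theta}$ is estimable if and only if $np\to\infty$.*

The exceptional set depends on the margins and origin. The theorem therefore leaves room for coordinates tailored to one response, but rules out a single choice that serves most responses.

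### 5.2 Censored margins

The proofs trace the loss of extrapolation to the large number of coordinates that move along a ray. This suggests moving only those that are extreme. On Laplace margins, set
$$u=\log(2d),\qquad Y_j=\operatorname{sgn}(X_j)\max(|X_j|-u,0).$$
Define the angle by $\mathbf W=\mathbf Y/\|\mathbf Y\|_1$, with $\mathbf W=\mathbf 0$ when $\mathbf Y=\mathbf 0$. Let $N$ be the number of non-zero components of $\mathbf Y$.

Censoring has a long history in multivariate extremes (e.g. Ledford and Tawn, 1996), and a related thresholding appears in sparse regular variation (Meyer and Wintenberger, 2021). Definitions 1 and 2 and Proposition 2.1 apply unchanged to this angle. The radial distributions taken as known are now those of $\|\mathbf Y\|_1$.

**Theorem 5.2.** *Let $\mathbf X$ have standard Laplace margins and a density with $|\log f(\mathbf x)-\log f(\mathbf x')|\le b\|\mathbf x-\mathbf x'\|_1$. Let $A=\{\mathbf Y\in B\}$, where $B$ is outward increasing and $\mathbf 0\notin B$. For an integer $k\ge1$ and $\varepsilon\in(0,1)$, put $M=k\log(d/(\varepsilon p))$. Then, for the censored angle,*
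$$\Pr\nolimits_A\Big(L\le4e^b\big[2uMe^b(2d)^{2b}\big]^k\Big)\ge1-2\varepsilon-\Pr\nolimits_A(N>k).$$
*In particular, $A$ is estimable if $b$ is bounded, $N=O_P(1)$ under $\Pr_A$, and both $d$ and $\log(1/p)$ are at most $n^{o(1)}$.*

**Example 3 (Independence with and without censoring).** Take $d\sim(\log n)^3$ independent Laplace variables, and an exceedance of $X_1$ with $p=n^{-10}$. Without censoring, this is not estimable, by Corollary 3.2(c). With censoring, $b=1$ and $E_AN\le3/2$, so it is estimable. The censored radius is gamma distributed with shape $N$, in place of $d$. ■

## 6 Discussion and conclusions

### 6.1 Main findings

With a non-parametric angular density, the value of knowing the radial distributions can be quantified. For gamma radial distributions and a two-sided tail rate $\tau$, it reduces the logarithm of the required sample size by $\Psi_m(\tau)$, up to the stated error. Under (R1) or (R2) it cannot do more. For exponential-type events this gives the horizon (4), and the benefit disappears when $m$ reaches order $(\log n)^2$. Sections 4 and 5.1 show, in the cases treated there, that neither strong dependence nor a change of continuous margins avoids the collapse.

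### 6.2 Implications for statistical inference

The lower bounds hold with the radial distributions known, so more flexible radial regression cannot overcome them. Assumption (R2) shows that including variables unrelated to the response is enough to destroy extrapolation. Equation (2) suggests a simple check on a fitted model: calculate the fraction of the failure probability that lies above the radial threshold.

To extrapolate further, the modelling assumptions must change. One can model fewer variables, censor the margins, or restrict the angular distribution through a parametric or graphical structure (cf. Papastathopoulos and Wadsworth, 2026). In the last case, accuracy beyond the horizon rests on that restriction.

### 6.3 Future work

We do not know whether the logarithmic factors in Corollary 4.2 are needed. In a fixed dimension, smoothness of the angular density may allow the limit in Corollary 3.2(a) to be exceeded, since Proposition 3.4 covers only $\tau\le d$. Theorem 5.2 removes the angular obstruction, but does not show how to estimate the radial tails of a censored vector. Serial dependence has not been considered.

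## Appendix A: Proofs

A *conditional copy* of $\mathbf X$ is a vector $\mathbf X'=R'\mathbf W$, where $R$ and $R'$ are independent and identically distributed given $\mathbf W$. We use throughout that $E_A\,\phi(\mathbf W)=E[L\,\phi(\mathbf W)]$ for $\phi\ge0$.

### Proof of Proposition 2.1

Suppose that $L/n\to0$. Choose $\delta_n\to0$ such that $\varepsilon_n=\Pr_A(L>\delta_nn)\to0$. The ratio $\hat p/p$ is an average of $n$ copies of $L$. Under $P_h$, the variable $L\mathbb 1\{L\le\delta_nn\}$ has second moment at most $2\delta_nn$, and $L\mathbb 1\{L>\delta_nn\}$ has mean at most $2\varepsilon_n$. Hence
$$E_h|\hat p-p_h|\le p\big(\sqrt{2\delta_n}+4\varepsilon_n\big).$$
Since $p_h\ge p/2$, the set is estimable.

Conversely, suppose that $\Pr_A(L>\varepsilon n)\ge\varepsilon$ along a subsequence, for some $\varepsilon\in(0,1)$. Markov's inequality gives $\Pr(L>\varepsilon n)\le1/(\varepsilon n)$. The angle lies in a compact metric space, so continuous functions are dense in $L^1$ of the sum of its distributions under $\Pr$ and $\Pr_A$. Thus there is a continuous $\phi$ with
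$$0\le\phi\le1,\qquad E\phi(\mathbf W)\le\frac2{\varepsilon n},\qquad E_A\phi(\mathbf W)\ge\frac\varepsilon2 .$$
The function $h=1+(\varepsilon/8)(\phi-E\phi)$ satisfies (1). The total variation distance between $P$ and $P_h$ is at most $(\varepsilon/8)E\phi\le1/(4n)$, so the distance between the samples is at most $1/4$. However, $p_h/p=E_Ah\ge1+\varepsilon^2/32$ for large $n$. A consistent estimator would distinguish the two distributions with error probabilities tending to zero, which is a contradiction.

### Proof of Theorem 3.1

Constants $C$ depend only on $\varepsilon$ and $K$. The derivative of $-\log(1+\tau/\gamma)$ in $\gamma$ is $\tau/(\gamma(\gamma+\tau))$. Therefore
$$\big|\tau-m\log(1+\tau/\gamma)-\Psi_m(\tau)\big|\le4z\,\omega_m(\tau)\quad\text{if }\gamma\ge m/2\text{ and }|\gamma-m|\le z\sqrt m. \tag{A.1}$$
Let $\bar H$ be the survivor function of the gamma distribution with shape $m+1$ and unit scale. Write $\bar F_{\mathbf w}$ for the conditional radial survivor function.

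*Step 1: comparison with a gamma distribution.* Assume (R1). We claim that
$$\bar F_{\mathbf w}(r)=\bar H(v)\quad\text{implies}\quad\bar F_{\mathbf w}(\lambda r)\ge\bar H(\lambda v),\qquad0<\lambda\le1. \tag{A.2}$$
This is a comparison in the star order, and we use the standard sign-change argument (see Shaked and Shanthikumar, 2007).

The cases $v=0$ and $v=\infty$ are immediate. Otherwise, let $f_1$ be the radial density, and let $f_0$ be the gamma density with shape $m+1$ and rate $v/r$. They give equal mass to $(0,r)$ and to $(r,\infty)$, and $\log(f_1/f_0)$ is concave. If (A.2) fails, then $f_1>f_0$ at some point of $(0,\lambda r)$, and $f_1<f_0$ at some point of $(\lambda r,r)$. By concavity, $f_1<f_0$ throughout $(r,\infty)$. This contradicts the equality of the masses.

*Step 2: the radius given failure.* Define
$$U=\bar F_{\mathbf W}(R),\qquad V=\bar H^{-1}(U),\qquad V_*=\bar H^{-1}(q(\mathbf W)).$$
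Then $V$ has survivor function $\bar H$ and is independent of $\mathbf W$. Since $A$ is radially increasing, $\{\mathbf X\in A\}=\{V>V_*\}$ almost surely. Integrating the gamma density, and applying (A.2) at the radius where the ray enters $A$, gives
$$\lambda^{m+1}E_Ae^{(1-\lambda)V}=\frac{E\,\bar H(\lambda V_*)}p\le\frac{\Pr(\mathbf X\in\lambda A)}p\le Ke^{(1-\lambda)\tau}. \tag{A.3}$$
In case (ii), the first inequality is an equality, and (A.3) holds for all $\lambda>0$.

Take $1-\lambda=y=(2m+2)^{-1/2}$. Since $-\log(1-y)-y\le y^2$ for $|y|\le1/2$, we obtain $E_Ae^{y(V-\tau-m-1)}\le2K$. In case (ii) the same holds with $-y$ in place of $y$. So there is a $z=z(\varepsilon,K)$ with
$$\Pr\nolimits_A(V>\tau+m+z\sqrt m)\le\varepsilon/3,$$
and in case (ii) also $\Pr_A(V<\tau+m-z\sqrt m)\le\varepsilon/3$.

*Step 3: the upper bound under (R1).* For $\gamma>0$,
$$\bar H(\tau+\gamma)=e^{-\tau}\int_\gamma^\infty\Big(1+\frac\tau v\Big)^m\frac{v^me^{-v}}{\Gamma(m+1)}\,dv. \tag{A.4}$$
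Take $\gamma=m+z\sqrt m$, and restrict the integral to $(\gamma,\gamma+\sqrt m)$. The gamma probability of this interval is positive and continuous in $m$, and has a positive limit by the central limit theorem. It is therefore bounded below over $m\ge1$. By (A.1),
$$-\log\bar H(\tau+\gamma)\le\Psi_m(\tau)+C\omega_m(\tau).$$
On $\{\mathbf X\in A\}$ we have $q(\mathbf W)\ge\bar H(V)$, so Step 2 proves (i) under (R1).

*Step 4: the lower bound in (ii).* Under $\Pr_A$, the ratio $U/q(\mathbf W)$ is uniform on $(0,1)$. Hence $q(\mathbf W)\le3\bar H(V)/\varepsilon$, except with probability $\varepsilon/3$. Put $\gamma=m-z\sqrt m$, and suppose that $V\ge\tau+\gamma$.

If $\gamma\ge m/2$, then (A.4) gives $\bar H(V)\le e^{-\tau}(1+\tau/\gamma)^m$, and (A.1) applies. Otherwise $m<4z^2$ and $V\ge\tau-2z^2$, so that
$$\bar H(V)\le C(1+\tau)^me^{-\tau}\le Cm^me^{-\Psi_m(\tau)},$$
where $m^m$ is bounded. In both cases $G\ge\Psi_m(\tau)-C\omega_m(\tau)$. The three exceptional events have total probability at most $\varepsilon$, which proves (ii).

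*Step 5: the upper bound under (R2).* Let $S$ be the sum of the absolute values of the $m$ Laplace components, so that $S$ is gamma with shape $m$. Let $\rho=\sup\{\lambda>0:\mathbf X\in\lambda A\}$, with $\sup\emptyset=0$. The variables $S$ and $\rho$ are independent, and both are homogeneous of order one in $\mathbf X$. For $\gamma=m+z\sqrt m$, the event $\mathcal B=\{\rho>S/\gamma\}$ is therefore determined by $\mathbf W$.

Since $\rho\ge1$ when $\mathbf X\in A$, Chebyshev's inequality gives $\Pr_A(\mathcal B^c)\le z^{-2}$. Also, $\Pr(\rho>\lambda)\le p(1+Ke^{\tau(1-\lambda)})$ for all $\lambda>0$. Averaging over $\lambda=S/\gamma$,
$$\Pr(\mathcal B)\le p\big[1+Ke^\tau(1+\tau/\gamma)^{-m}\big]\le2Kp\,e^\tau(1+\tau/\gamma)^{-m}.$$
Finally, $\Pr_A(q(\mathbf W)<\delta)\le\Pr_A(\mathcal B^c)+\delta\Pr(\mathcal B)/p$. Take $z^2=2/\varepsilon$ and $\delta=\varepsilon e^{-\tau}(1+\tau/\gamma)^m/(4K)$, and apply (A.1).

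### Proof of Corollary 3.2

Write $\ell(t)=m\log(1+t/m)$ and $y(t)=t\sqrt m/(t+m)$. Both $\Psi_m$ and $\omega_m$ are 1-Lipschitz, so Theorem 3.1 gives
$$\log L\ge\ell(t)-O_P(1+y(t)),$$
with a matching upper bound in case (ii). We apply Proposition 2.1.

(a) Here $y$ is bounded, and $e^{\ell(t)}/n\to0$ if and only if $t=o(n^{1/m})$.

(b) We have $\ell(t_n)=\log n$. The difference $\Delta=t_n-\log n=\Psi_m(t_n)$ satisfies $t_n^2/(2(t_n+m))\le\Delta\le t_n$. Also
$$y(t_n)\ge\tfrac12\min(t_n/\sqrt m,\sqrt m)\to\infty .$$
It suffices to show that $|\ell(t)-\log n|/(1+y(t))\to\infty$ whenever $|t-t_n|\ge\delta\Delta$.

If $t\le2t_n$, then $y(t)\le2y(t_n)$, while
$$|\ell(t)-\log n|\ge\frac{\delta\Delta\,m}{m+2t_n}\ge\frac\delta4\,y(t_n)^2 .$$
If $t>2t_n$, then $\ell(t)-\log n\ge\ell(t)-\ell(t/2)\ge\sqrt m\,y(t)/2$. The ratio diverges in both cases.

(c) Only necessity needs proof. Suppose that $np$ is bounded along a subsequence. If $t=O(\sqrt m)$ along a further subsequence, then $G=O_P(1)$ there, and $L/n=e^{-G}/(np)$ does not tend to zero. Otherwise $t/\sqrt m\to\infty$, so $y(t)\to\infty$. Since $\ell(t)\ge\sqrt m\,y(t)$ and $\log n\le\sqrt{m/c}$, we then have $L/n\to\infty$.

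### Proof of Proposition 3.3

Let $q_\lambda(\mathbf w)=\Pr(\mathbf X\in\lambda A\mid\mathbf W=\mathbf w)$. There is a deterministic $\delta=o(1/(\tau+m))$ such that, with probability tending to one, the fitted function lies between $q_{1+\delta}$ and $q_{1-\delta}$. So does $q$. By Markov's inequality and $h\le2$, it suffices to show that $E[q_{1-\delta}-q_{1+\delta}]=o(p)$.

By (A.3), $Eq_\lambda/p=\lambda^{m+1}E_Ae^{(1-\lambda)V}$, and $\log E_Ae^{V/2}=O(\tau+m)$. Jensen's inequality gives
$$E_Ae^{\delta V}\le(E_Ae^{V/2})^{2\delta}\to1,\qquad E_Ae^{-\delta V}\ge1/E_Ae^{\delta V}\to1 .$$
Since $(1\pm\delta)^{m+1}\to1$, the result follows.

### Proof of Proposition 3.4

Put $\gamma=d+2\sqrt d$ and $a=d\tau/(2(\tau+\gamma))-1$. As $\tau+\gamma\le4d$, we have $a\ge\tau/8-1\ge0$. The function $h-1$ is odd in each of $x_1$ and $x_2$. Integrating out either variable removes the perturbation, so the margins are unchanged.

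Given $\mathbf X\in A$, we have $h\ge1$, and $R-\tau$ is gamma with shape $d$. By Chebyshev's inequality, $R\le\tau+\gamma$ with conditional probability at least $3/4$. On this event $dW_1,dW_2\ge a+1$, so $h=3/2$. Thus $p_h/p\ge11/8$.

Under $P$, the vector $(|W_1|,\dots,|W_d|)$ is uniform on the simplex. Hence $\Pr(h(\mathbf W)\ne1)\le(1-2a/d)^{d-1}$, where
$$1-\frac{2a}d=\frac\gamma{\tau+\gamma}+\frac2d\le\frac\gamma{\tau+\gamma}\Big(1+\frac4d\Big).$$
The distance between the samples is at most $n\Pr(h(\mathbf W)\ne1)$, and $(1+4/d)^{d-1}<55$.

### Proof of Theorem 4.1

We treat the radius as an unknown parameter, and control its conditional distribution through Hellinger affinities, as in Ibragimov and Has'minskii (1981). The affinities are bounded by the change of variables used in transport proofs of the Prékopa–Leindler inequality (see Barthe, 1998).

Let $\mathbf X'$ be a conditional copy, and let $S=\log(R/R')$. Given $\mathbf X=\mathbf x$, the density of $S$ is proportional to
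$$Q_s(\mathbf x)=e^{-ds}f(e^{-s}\mathbf x)/f(\mathbf x),\qquad s\in\mathbb R .$$

*Step 1: affinities.* Fix $s\ge0$, and write $T$ for the componentwise map with components $T_j$. Put
$$a_j=T_j'(x_j),\qquad b_j=e^{-s}T_j'(e^{-s}x_j),\qquad \mathcal M(\mathbf x)=\tfrac12\big(T(\mathbf x)+T(e^{-s}\mathbf x)\big).$$
The map $\mathcal M$ is injective, with Jacobian $\prod_j(a_j+b_j)/2$. Moreover,
$$f(\mathbf x)\sqrt{Q_s(\mathbf x)}=\sqrt{g(T(\mathbf x))\,g(T(e^{-s}\mathbf x))}\ \prod_j\frac{a_j+b_j}{2\cosh\big(\frac12\log(a_j/b_j)\big)}.$$
By (5) and (S2),
$$E\big[\sqrt{Q_s(\mathbf X)};\ \mathbf X\in A\cap D\big]\le K\cosh(\kappa s/2)^{-k}\Pr(\mathbf Z\in\mathcal M(A)).$$
Coordinate $j$ of $T^{-1}(\mathcal M(\mathbf x))$ lies between $e^{-s}x_j$ and $x_j$. As $A$ is outward increasing, $T^{-1}(\mathcal M(A))\subseteq e^{-s}A$. Using (3) and $1-e^{-s}\le s$,
$$E_A\big[\sqrt{Q_s(\mathbf X)};\ \mathbf X\in D\big]\le K^2e^{\tau s}\cosh(\kappa s/2)^{-k}. \tag{A.5}$$

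*Step 2: concentration along the ray.* For $\mathbf x\in D$, the function $\log Q_s$ is $\Lambda$-Lipschitz in $s\ge0$, and $Q_0=1$. Thus $\int_{\mathbb R}Q_s\,ds\ge1/\Lambda$. For $s_0>0$, put $I=\int_{s_0}^\infty\sqrt{Q_s}\,ds$. The Lipschitz property gives $\sqrt{Q_s}\le\Lambda I/2$ for $s\ge s_0$. Hence
$$\Pr(S>s_0\mid\mathbf X=\mathbf x)\le\min(1,\Lambda^2I^2/2)\le\Lambda I. \tag{A.6}$$
Now set
$$\beta=k\kappa^2/24,\qquad b=\log(\Lambda K^2/\varepsilon),\qquad s_0=\tau/\beta+\sqrt{b/\beta}.$$
Since $\Lambda\ge2$, a small enough $c$ ensures that $s_0\le2/\kappa$ and $\beta b\ge1$. From $\log\cosh y\ge\min(y,y^2)/3$ for $y\ge0$, we obtain $k\log\cosh(\kappa s/2)\ge2\beta s_0s$ for $s\ge s_0$. Also $\tau\le\beta s_0$. So (A.5) and (A.6) give
$$\Pr\nolimits_A(S>s_0,\ \mathbf X\in D)\le\Lambda K^2\int_{s_0}^\infty e^{-\beta s_0s}\,ds\le\Lambda K^2e^{-b}=\varepsilon .$$

*Step 3: the gain.* If $\mathbf X\in A$ and $S\le s_0$, then $\mathbf X'\in e^{-s_0}A$. By conditional independence,
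$$\Pr\big(\mathbf X\in A,\ S\le s_0,\ q(\mathbf W)<\delta\big)\le\delta\Pr(\mathbf X'\in e^{-s_0}A)\le\delta Ke^{\tau s_0}p .$$
Take $\delta=\varepsilon e^{-\tau s_0}/K$. Then $G\le\tau s_0+\log(K/\varepsilon)$ with $\Pr_A$-probability at least $1-3\varepsilon$, as required.

### Proof of Corollary 4.2

Fix $\varepsilon\in(0,1)$. Appendix B verifies the assumptions of Theorem 4.1, with $\kappa$ and $K$ fixed, $k$ proportional to $d$, and $\tau=O(\log n)$. It gives $\log\Lambda=O(\log(d/\lambda_0))$ in case (a), and $\log\Lambda=O(\log d)$ in case (b). The assumptions on $d$ then imply that $\tau+\log\Lambda=o(k)$ and $\tau^2\log\Lambda=O(k)$. So $G=O_P(1)$, and Proposition 2.1 applies.

### Proof of Theorem 5.1

Let $\mathbf X'$ be a conditional copy, with corresponding Gaussian vector $\mathbf Z'$. Put $\mathbf V=\Sigma^{-1/2}\mathbf Z$, $\mathbf V'=\Sigma^{-1/2}\mathbf Z'$ and $\boldsymbol\Delta=\mathbf V'-\mathbf V$. Norms in this proof are Euclidean, and all bounds are uniform in the margins and origin.

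*Step 1: monotone paths are short.* Let $\xi_j$ be an antiderivative of $|z|\operatorname{sgn}(\psi_j(z)-o_j)$, and let $\xi(\mathbf z)=\sum_j\xi_j(z_j)$. Outwards along a ray, each $X_j$ keeps its sign and grows in absolute value. Thus every $\xi_j(Z_j)$ increases. The integral of $|z|$ over an interval of length $l$ is at least $l^2/4$, so
$$\|\mathbf Z-\mathbf Z'\|^2\le4|\xi(\mathbf Z)-\xi(\mathbf Z')| .$$
The Gaussian Poincaré inequality gives $\operatorname{Var}\xi(\mathbf Z)\le cE\|\nabla\xi(\mathbf Z)\|^2=cd$. Hence $E\|\boldsymbol\Delta\|^2\le8c\sqrt{cd}$. Both $\|\mathbf V\|^2$ and $\|\mathbf V'\|^2$ equal $d+O_P(\sqrt d)$. Expanding $\|\mathbf V+\boldsymbol\Delta\|^2$, we obtain the unconditional bounds
$$\|\boldsymbol\Delta\|^2=O_P(\sqrt d),\qquad\langle\mathbf V,\boldsymbol\Delta\rangle/\|\mathbf V\|^2=O_P(d^{-1/2}). \tag{A.7}$$

*Step 2: conditioning on failure.* Let $\boldsymbol\Theta$ be uniform on the sphere and independent of $(\mathbf V,\mathbf V')$. Put $S=\langle\boldsymbol\Theta,\mathbf V\rangle$ and $\mathcal E=\{S>u\}$. The probability of $\mathcal E$ given $(\mathbf V,\mathbf V')$ depends only on $\|\mathbf V\|$. So conditioning on $\mathcal E$ changes the distributions of $(\mathbf V,\mathbf V')$ and of $\|\mathbf V\|^2$ by the same total variation distance.

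Now $S$ is standard normal, and $\|\mathbf V\|^2-S^2$ is an independent $\chi^2_{d-1}$ variable. The density of the latter is unimodal, with maximum $O(d^{-1/2})$. Also $E[S^2\mid\mathcal E]\le u^2+2$ and $u^2\le2t$. The distance is therefore $O((1+t)/\sqrt d)=o(1)$, and (A.7) still holds given $\mathcal E$.

*Step 3: the copy also fails.* Write $\boldsymbol\Theta=S\mathbf V/\|\mathbf V\|^2+\boldsymbol\Theta_\perp$. Given $(\mathbf V,\mathbf V',S)$, the vector $\boldsymbol\Theta_\perp$ is uniform on a sphere of radius at most one orthogonal to $\mathbf V$. The conditional second moment of $\langle\boldsymbol\Theta_\perp,\boldsymbol\Delta\rangle$ is thus at most $\|\boldsymbol\Delta\|^2/(d-1)$. Given $\mathcal E$, it follows that
$$\langle\boldsymbol\Theta,\boldsymbol\Delta\rangle=O_P\big((1+u)d^{-1/2}+d^{-1/4}\big)=o_P\big(1/(1+u)\big).$$
The density of $S-u$ given $\mathcal E$ is at most $1+u$. Hence $\Pr(\langle\boldsymbol\Theta,\mathbf V'\rangle\le u\mid\mathcal E)\to0$.

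Since $p$ does not depend on $\boldsymbol\theta$, this probability is the average over $\boldsymbol\theta$ of $E_{A_{\boldsymbol\theta}}[1-e^{-G}]$. Markov's inequality and Proposition 2.1 complete the proof.

### Proof of Theorem 5.2

A union bound gives $\Pr(\mathbf Y=\mathbf 0)\ge1-de^{-u}=1/2$. Fix a set of $j$ non-zero coordinates, with $1\le j\le k$, and their signs $\mathbf s$. On this face, $\mathbf Y$ has density
$$g(\mathbf y)=\int_{[-u,u]^{d-j}}f(u\mathbf s+\mathbf y,\mathbf z)\,d\mathbf z,$$
and $\log g$ is $b$-Lipschitz. Comparing $u\mathbf s+\mathbf y$ with each point of $[-u,u]^j$, and averaging, gives
$$g(\mathbf y)\ge\tfrac12(2u)^{-j}e^{-b(\|\mathbf y\|_1+2uj)} .$$
Integrating over $r\le1$, the angular density on the face satisfies
$$\int_0^\infty r^{j-1}g(r\mathbf w)\,dr\ge\frac{e^{-b}}{2j}\big[2u(2d)^{2b}\big]^{-j}.$$

If $\mathbf y\in B$, then $B$ contains the unit cube in the face that extends outwards from $\mathbf y$. So $g(\mathbf y)\le pe^{bj}$. Define $q_M(\mathbf w)=\Pr(\mathbf Y\in B,\ \|\mathbf Y\|_1\le M\mid\mathbf W=\mathbf w)$. Dividing $pe^{bj}M^j/j$ by the lower bound above,
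$$q_M(\mathbf w)\le2e^bp\big[2uMe^b(2d)^{2b}\big]^k .$$

Finally, $\Pr_A(\|\mathbf Y\|_1>M\mid\mathbf W)=1-q_M/q$, and $N$ is a function of $\mathbf W$. Hence
$$\Pr\nolimits_A(q>2q_M,\ N\le k)\le2\Pr\nolimits_A(\|\mathbf Y\|_1>M,\ N\le k)\le2de^{-M/k}/p=2\varepsilon .$$
This proves the bound. Under the further assumptions, the bound is $n^{o(1)}$ for each fixed $k$ and $\varepsilon$, so Proposition 2.1 applies.

## Appendix B: Calculations for copulas on Laplace margins

We verify the assumptions of Theorem 4.1 in the setting of Corollary 4.2. Let $F_L$ be the Laplace distribution function, and let $M=\log(2d/(\varepsilon p))$. A union bound gives $\Pr_A(\|\mathbf X\|_\infty>M)\le\varepsilon/2$. The assumptions of the corollary imply that $M=O(d)$.

### B.1 Gaussian copula

Take $T_j=T=\Phi^{-1}\circ F_L$, which is odd. Then $\mathbf Z$ is Gaussian, and (5) holds with $K=1$. For $x>0$ and $z=T(x)$, we have $x=\int_0^z\eta$, where $\eta$ is the standard normal hazard function. It is increasing, with $\eta'=\eta(\eta-z)$ and $z<\eta<z+1/z$. Hence $z^2/2\le x\le z\eta$, and $T$ is concave on $[0,\infty)$.

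**Condition (S2).** We have
$$\frac{d\log(xT'(x))}{d\log x}=1-\frac{x(\eta-z)}\eta\ge1-z(\eta-z)>0 .$$
The left side is continuous, and tends to $1$ as $x\to0$ and to $1/2$ as $x\to\infty$. It is therefore at least some absolute constant $\kappa>0$. Integrating gives (S2), with $k=d$.

**Condition (S1).** Take $D=\{\|\mathbf x\|_\infty\le M\}$. Up to a constant, $\log f(\mathbf x)=-\frac12\mathbf z^\top(\Sigma^{-1}-I)\mathbf z-\|\mathbf x\|_1$. Since $|x_jT'(x_j)|\le|z_j|\le\sqrt{2M}$, we can take $\Lambda=d+3dM/\lambda_0$.

**Tail rate.** Let $B$ be the image of $A$ on the Gaussian scale. Concavity of $T$ gives $\Pr(\mathbf X\in\lambda A)\le\Pr(\mathbf Z\in\lambda B)$ for $\lambda\le1$. The logarithm of the right side is concave in $\lambda$, by Example 1. Its derivative at $\lambda=1$ is $|J|-E_AQ$, where $Q=\mathbf Z_J^\top\Sigma_{JJ}^{-1}\mathbf Z_J$ has a $\chi^2_{|J|}$ distribution. By Jensen's inequality,
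$$E_AQ\le4\log\big(Ee^{Q/4}/p\big)=4t+2|J|\log2 .$$
So (3) holds with $\tau=4t+|J|$ and $K=1$.

### B.2 Logistic copula

Put $a=1/\alpha\in(0,1)$, and take $T_j=T=-\log(-\log F_L)$. The distribution function of $\mathbf Z$ is $\varphi(v)=\exp(-v^a)$, where $v=\sum_je^{-z_j/a}$. Equivalently, $Z_j=a(\log S-\log E_j)$. Here the $E_j$ are independent standard exponential variables, and $S$ is an independent positive stable variable with Laplace transform $\varphi$.

**Inequality (5).** The density of $S$ is positive and continuous on $(0,\infty)$. By the standard asymptotics for stable densities (Zolotarev, 1986, Chapter 2), the log-density of $\log S$ is
$$-ay+O(1)\quad(y\to\infty),\qquad-\tfrac12\beta y-c_ae^{-\beta y}+O(1)\quad(y\to-\infty),$$
where $\beta=a/(1-a)$ and $c_a>0$. The function $-\frac12\beta y-c_ae^{-\beta y}$ is concave. Follow it up to a point where its slope is positive, and then continue linearly with slope $-a$. This gives a concave function within a bounded distance of the log-density.

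The density of $\log E_j$ is log-concave. By Prékopa's theorem, $g$ is therefore within a constant factor of a log-concave function, and the factor does not depend on $d$. This gives (5).

**Condition (S2).** For $x>0$, put $y=e^{-x}/2$. Then
$$T'(x)=\frac1{1-y}\cdot\frac y{-\log(1-y)} .$$
The logarithmic derivative in $x$ of the first factor is $-y/(1-y)$, and that of the second lies in $[0,y/(1-y)]$. Hence $|x(\log T')'(x)|\le xe^{-x}\le1/e$. So the inequality in (S2) holds at every positive coordinate, with $\kappa=1-1/e$.

The probability of $A$ given $S$ is increasing in $S$, so conditioning on $A$ makes $S$ stochastically larger. With $\Pr_A$-probability at least $1-\varepsilon/4$, it therefore exceeds its unconditional $\varepsilon/4$ quantile. Given such a value of $S$, and given $A$, the coordinates outside $J$ are independent. Each is positive with probability at least some $\pi>0$, depending only on $a$ and $\varepsilon$.

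Let $D$ be the set of $\mathbf x$ with $\|\mathbf x\|_\infty\le M$ and at least $k=\lceil\pi d/2\rceil$ positive coordinates. By Chebyshev's inequality, $\Pr_A(\mathbf X\notin D)\le\varepsilon$ for large $d$.

**Condition (S1).** We have
$$g(\mathbf z)=a^{-d}e^{-\sum_jz_j/a}(-1)^d\varphi^{(d)}(v),\qquad(-1)^d\varphi^{(d)}(v)=v^{-d}P_d(v^a)e^{-v^a},$$
where $P_0=1$ and $P_{d+1}(y)=(d+ay)P_d(y)-ayP_d'(y)$. By induction, $P_d$ has degree $d$ and non-negative coefficients. Thus $0\le P_{d+1}/P_d\le d+ay$, and
$$\sum_j|\partial_j\log g|\le(2d+v^a)/a .$$
When $\|\mathbf x\|_\infty\le M$, we have $v^a\le\sum_je^{-z_j}\le d(M+1)$. For $x<0$, $T'(x)=1/(\log2+|x|)$. So $T'\le2$ and $|x(\log T')'(x)|\le1$ on both half-lines. Since $f(\mathbf x)=g(\mathbf z)\prod_jT'(x_j)$, condition (S1) holds with $\Lambda=O(dM^2)$.

**Tail rate.** Put $v_0=(-\log F_L(u))^{1/a}\le1$. Then
$$p=E\big(1-e^{-Sv_0}\big)^{|J|}\ge(1-1/e)^{|J|}\Pr(S>1/v_0)\ge c'v_0^a\ge\tfrac12c'e^{-u},$$
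where $c'>0$ depends only on $a$ and $|J|$. By Example 1, $A$ has tail rate $\tau=u\le t$, with $K$ bounded.
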